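# Strong convergence of splitting methods for polynomial monotone operators and bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the splitting method of Hao, Liu and Cho, with constant parameters, converges in norm when its data are polynomials of any degree. The operators and the bifunction are assumed monotone on the whole Hilbert space, and the fixed point mapping nonexpansive on a convex neighbourhood of the feasible set. The same holds for the proximal point, forward–backward and Douglas–Rachford methods. No symmetry, compactness or uniform monotonicity is needed. Finitely many convex polynomial inequality constraints are allowed under Slater's condition and strict complementarity. The latter cannot be dropped, even for a linear operator and one linear inequality. The proof rests on a doubling property along lines, which is also necessary if strong convergence is to survive rescaling and linear coupling. For convex minimization we find the critical regularity beyond polynomials: the proximal point method converges in norm if a minimizer exists and the $k$th Taylor term of the objective is $O(\exp(-ck^{4/3}))$, and no smaller exponent suffices.

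**Keywords:** Monotone operator, bifunction, splitting method, strong convergence, polynomial mapping, entire function.

**2020 MSC:** 47H05, 47J25, 65J15, 90C33.

## 1. Introduction and Preliminaries

Splitting methods solve inclusions and equilibrium problems by treating one operator at a time. Hao, Liu and Cho [14] combined a nonexpansive mapping, the resolvent of a bifunction and a forward–backward step in one iteration, and proved weak convergence to a common solution. As usual in this subject, weak convergence is all that holds in general. Güler [13] showed this for the proximal point method, using an example of Baillon [1], and Hundal [16] showed it for alternating projections. More recent negative results concern Cesàro means [4, 5] and the Douglas–Rachford method; for the latter, see the bibliography of [5].

The operators in the classical counterexamples are built for the purpose, so one may ask whether regular data force strong convergence. The standard sufficient conditions are of another kind: uniform monotonicity, compactness, a solution set with interior, and linearity or oddness; see [2, 8, 18]. The Łojasiewicz inequality gives no answer either, since it can fail for analytic functions on a Hilbert space [15].

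In this paper we obtain the following results.

- Polynomial monotone data give strong convergence, for constant parameters and nondegenerate constraints (Theorem 2.1 and Corollary 2.2).
- One degenerate linear inequality can destroy it. In particular, the Douglas–Rachford method may converge only weakly for a closed subspace and a half of another closed subspace (Theorem 2.3).
- Doubling along lines characterizes the continuous nonlinearities whose one-dimensional sections give strongly convergent proximal iterations under every bounded linear monotone coupling (Theorem 2.4).
- Analyticity is not enough. For entire convex functions with Taylor terms of size $\exp(-ck^\theta)$, strong convergence is guaranteed exactly when $\theta\ge4/3$ (Theorems 2.5 and 2.6).

Several ideas come from earlier work. Inequality (1.3) below is a local form of the condition used by Brézis and Browder [7] to generalize oddness; see also [9, 12]. We prove that polynomial data satisfy it and that it passes through splitting schemes. For gradients, the link between doubling and quasi-triangle inequalities is known in Monge–Ampère theory [10]. Comparison with a negative multiple of a later iterate goes back to Bruck [8] and Okochi [17]. Our counterexamples use successive quarter turns on separated time scales, in the tradition of [1, 11, 16].

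Throughout, $H$ is a real Hilbert space and $N_C$ is the normal cone operator of a closed convex set $C$. For a maximal monotone operator $B$ we write $J_r^B=(I+rB)^{-1}$ and $R_r^B=2J_r^B-I$. Standard facts about these objects are in [3]. For a mapping $A$ put
$$U_A(x,y)=\langle Ax-Ay,x-y\rangle .$$
We call $A$ *$\alpha$-inverse-strongly monotone on $C$*, where $\alpha>0$, if $U_A(x,y)\ge\alpha\|Ax-Ay\|^2$ for $x,y\in C$. A *polynomial* is a finite sum of terms $A_k(x,\dots,x)$ with $A_k$ bounded and $k$-linear.

A *polynomial monotone bifunction* is a polynomial $F:H\times H\to\mathbb R$ that is convex in its second variable and satisfies $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ on $H\times H$. Let $A_Fx$ be the gradient of $F(x,\cdot)$ at $x$. Then $A_F$ is a polynomial, and it is monotone because $\langle A_Fx,y-x\rangle\le F(x,y)$. By the optimality condition for a convex function on $C$, a point $z\in C$ satisfies
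$$tF(z,y)+\langle y-z,z-x\rangle\ge0\quad\forall y\in C$$
exactly when $z=T_tx$, where $T_t=J_t^{A_F+N_C}$. Likewise, the set
$$Sol(F,M)=\{x\in C:F(x,y)+\langle Mx,y-x\rangle\ge0\ \ \forall y\in C\}$$
equals $(M+A_F+N_C)^{-1}(0)$.

We consider feasible sets of the form
$$C=\{x\in V:g_i(x)\le0,\ 1\le i\le m\}.\tag{1.1}$$
Here $V$ is a closed affine subspace, the $g_i$ are convex polynomials on $H$, and some $\bar x\in V$ satisfies $g_i(\bar x)<0$ for all $i$. The elements of $N_C(x)$ are then the vectors
$$w+\sum_i\lambda_i\nabla g_i(x),\qquad w\perp V-V,\quad\lambda_i\ge0,\quad\lambda_ig_i(x)=0 .$$
Such a normal is *strict* if it has a representation with $\lambda_i>0$ whenever $g_i(x)=0$. If $m=0$, in particular if $C=H$, every normal is strict.

A continuous monotone mapping $A:H\to H$ is *doubling* if, for some $\gamma\ge1$,
$$U_A(p-v,p)\le\gamma\,U_A(p+v,p)\quad\forall p,v\in H.\tag{1.2}$$

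For a nonexpansive mapping $T$ put
$$D_T(x,y)=\|x-y\|^2-\|Tx-Ty\|^2 .$$
We say that $T$ is *balanced at* a point $p$ of its domain if, on each bounded subset of the domain, there is $K$ such that
$$D_T(x,y)\le K\big(D_T(x,p)+D_T(y,p)\big).\tag{1.3}$$
The point $p$ need not be fixed by $T$. Similarly, a monotone operator is *balanced at* a point $(p,p^*)$ of its graph if, on each bounded subset of the graph, there is $K$ such that
$$\langle x^*-y^*,x-y\rangle\le K\big(\langle x^*-p^*,x-p\rangle+\langle y^*-p^*,y-p\rangle\big).$$

The proofs use six lemmas. The first collects classical results of Chebyshev and Bernstein. We write $\chi_d$ for the Chebyshev polynomial, so that $\chi_d(\cosh\tau)=\cosh d\tau$.

**Lemma 1.1** ([19, 20])**.**

(a) *Let $\varphi$ be a real polynomial of degree at most $d$ with $|\varphi|\le1$ on $[0,1]$. For $c\ge0$, both $|\varphi(-c)|$ and $|\varphi(1+c)|$ are at most $\chi_d(1+2c)\le e^{2d\sqrt c}$. Moreover, $|\varphi(z)|\le6^d$ for complex $|z|\le1$.*

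(b) *Let $\varphi$ be real on $[-1,1]$, and holomorphic and bounded by $K$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\rho>1$. Then $\varphi$ is within $2K\rho^{-d}/(\rho-1)$, uniformly on $[-1,1]$, of a real polynomial of degree at most $d$.*

**Lemma 1.2.** *A monotone polynomial $A:H\to H$ of degree at most $d$ is doubling with $\gamma=6^d$. Every doubling mapping satisfies*
$$U_A(x,y)\le2(1+\gamma)\big(U_A(x,p)+U_A(y,p)\big)\quad\forall x,y,p\in H.\tag{1.4}$$

*Proof.* The polynomial $\varphi(t)=\langle A(p+tv)-Ap,v\rangle$ is nondecreasing and vanishes at $0$. Hence $|\varphi|\le\varphi(1)$ on $[0,1]$, and Lemma 1.1 gives $-\varphi(-1)\le6^d\varphi(1)$. This is (1.2).

Next put $x'=2p-x$ and $y'=2p-y$. On expanding about $(p,Ap)$, the mixed terms cancel, and
$$\begin{aligned}&U_A(x,y)+U_A(x,y')+U_A(x',y)+U_A(x',y')\\&\qquad=2\big(U_A(x,p)+U_A(x',p)+U_A(y,p)+U_A(y',p)\big).\end{aligned}$$
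All terms on the left are nonnegative, so (1.2) gives (1.4). □

The next lemma is the classical argument for odd mappings [2, 7, 9], written in terms of (1.3).

**Lemma 1.3.** *Let $C$ be closed and convex, and let $T:C\to C$ be nonexpansive and balanced at a fixed point $p$. Suppose that $D_T(x,p)\ge c\|x-Tx\|^2$ on $C$ for some $c>0$. Then every sequence in $C$ with $\sum\|x_{n+1}-Tx_n\|<\infty$ converges strongly to a fixed point of $T$.*

*Proof.* First let $x_{n+1}=Tx_n$. The sequence is bounded and $\sum D_T(x_n,p)<\infty$ by telescoping. Thus $x_n-x_{n+k}\to0$ for each $k$. Telescoping again,
$$\|x_n-x_{n+k}\|^2=\sum_{j\ge n}D_T(x_j,x_{j+k})\le2K\sum_{j\ge n}D_T(x_j,p).$$
So every exact orbit is Cauchy. In general,
$$\|x_{n+k}-T^kx_n\|\le\sum_{j\ge n}\|x_{j+1}-Tx_j\|\quad\forall k,$$
so $\{x_n\}$ is Cauchy too. Its limit is fixed by continuity. □

**Lemma 1.4.** *In* (a) *and* (b), *let $S$ and $T$ be nonexpansive.*

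(a) *If $T$ is balanced at $p$ and $S$ is balanced at $Tp$, then $ST$, when defined, is balanced at $p$.*

(b) *If $S$ and $T$ have the same domain and are balanced at $p$, so is $aS+(1-a)T$ for $a\in(0,1)$.*

(c) *If $B$ is maximal monotone and balanced at $(p,p^*)$, then $J_r^B$ and $R_r^B$ are balanced at $p+rp^*$.*

(d) *If $A$ is doubling and $\alpha$-inverse-strongly monotone on $C$, and $0<r<2\alpha$, then $(I-rA)|_C$ is balanced at every point.*

(e) *A polynomial that is nonexpansive on an open convex set $O$ is balanced, as a mapping on $O$, at every point.*

*Proof.* Parts (a) and (b) follow from $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$ and the identities
$$D_{ST}(x,y)=D_T(x,y)+D_S(Tx,Ty),\tag{1.5}$$
$$D_{aS+(1-a)T}(x,y)=aD_S(x,y)+(1-a)D_T(x,y)+a(1-a)\|(S-T)x-(S-T)y\|^2.\tag{1.6}$$

For (c), take $x^*\in Bx$ and $y^*\in By$. At the pair $(x+rx^*,y+ry^*)$ we have
$$D_{J_r^B}=2r\langle x^*-y^*,x-y\rangle+r^2\|x^*-y^*\|^2,\qquad D_{R_r^B}=4r\langle x^*-y^*,x-y\rangle .$$
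Bounded sets of points $x+rx^*$ correspond to bounded subsets of the graph, so (c) follows.

For (d), the quantity $D_{I-rA}(x,y)=2rU_A(x,y)-r^2\|Ax-Ay\|^2$ lies between $r(2-r/\alpha)U_A(x,y)$ and $2rU_A(x,y)$. Now apply (1.4).

For (e), call the polynomial $S$ and translate so that $p=0$ and $Sp=0$. Write $D=D_S$. For $x\in O$ and $0\le t\le1$, nonexpansiveness gives $t\|x\|-\|S(tx)\|\le\|x\|-\|Sx\|$. Hence $0\le D(tx,0)\le2D(x,0)$. Also,
$$\|S(tx)-tSx\|^2=(1-t)\|S(tx)\|^2+t\|S(tx)-Sx\|^2-t(1-t)\|Sx\|^2\le t(1-t)D(x,0).$$
Both estimated quantities are polynomials in $t$ of bounded degree. Given a bounded set $E\subset O$, choose $c\in(0,1]$ with $-cE\subset O$. By Lemma 1.1,
$$D(-cx,0)+\|S(-cx)+cSx\|^2\le K D(x,0)\quad\forall x\in E.$$

Let $\mu_x$ put mass $c/(1+c)$ at $x$ and mass $1/(1+c)$ at $-cx$. This measure has mean zero, so
$$\iint D\,d\mu_x\,d\mu_y=\int D(\cdot,0)\,d\mu_x+\int D(\cdot,0)\,d\mu_y+2\Big\langle\int S\,d\mu_x,\int S\,d\mu_y\Big\rangle .$$
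The left side is at least $c^2(1+c)^{-2}D(x,y)$. The right side is at most a constant times $D(x,0)+D(y,0)$. □

**Lemma 1.5.** *Let $C$ be as in* (1.1), *let $P$ be a monotone polynomial on $H$, and let $p^*\in N_C(p)$ be strict. Then $P+N_C$ is balanced at $(p,Pp+p^*)$.*

*Proof.* Since $P$ is bounded on bounded sets and satisfies (1.4), it suffices to treat $N_C$. Let $(x,x^*)$ and $(y,y^*)$ range over a bounded subset of its graph, with multipliers $\lambda_i$ and $\mu_i$. These are bounded, because convexity gives $\sum\lambda_i|g_i(\bar x)|\le\langle x^*,x-\bar x\rangle$.

Put $\Delta_i(y,x)=g_i(y)-g_i(x)-\langle\nabla g_i(x),y-x\rangle\ge0$. Then $\langle x^*-y^*,x-y\rangle=\sum_iW_i(x,y)$, where
$$W_i(x,y)=\lambda_i\big(\Delta_i(y,x)+|g_i(y)|\big)+\mu_i\big(\Delta_i(x,y)+|g_i(x)|\big).$$
At $p$ we use the multipliers $\pi_i$ of a strict representation. We prove the required inequality for each $W_i$.

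If $g_i(p)<0$, then $W_i(x,p)\ge\lambda_i|g_i(p)|$, while $W_i(x,y)\le K(\lambda_i+\mu_i)$. This settles the first case.

If $g_i(p)=0$, then $\pi_i>0$, and
$$W_i(x,p)\ge\pi_i\big(\Delta_i(x,p)+|g_i(x)|\big),\qquad W_i(x,y)\le K\big(U_{\nabla g_i}(x,y)+|g_i(x)|+|g_i(y)|\big).$$
By (1.4), it remains to bound $U_{\nabla g_i}(x,p)$ by a multiple of $\Delta_i(x,p)$. The polynomial $\varphi(t)=\Delta_i(p+t(x-p),p)$ is convex, nonnegative and zero at $0$. With $d=\deg g_i$, Lemma 1.1 gives
$$U_{\nabla g_i}(x,p)=\varphi'(1)\le\varphi(2)\le e^{2d}\varphi(1)=e^{2d}\Delta_i(x,p).\qquad\square$$

We denote the standard basis of $\ell^2$ by $\{u_j\}_{j\ge1}$, and the coordinates of $x$ by $x(j)$.

**Lemma 1.6.** *Let $T:\ell^2\to\ell^2$ be nonexpansive.*

(a) *For any points $x,y_0,\dots,y_N$,*
$$\|T^Nx-y_N\|\le\|x-y_0\|+\sum_{n=1}^N\|y_n-Ty_{n-1}\|.$$
*If $T=J_1^B$ and $y_n^*\in By_n$, the $n$th summand is at most $\|y_n-y_{n-1}+y_n^*\|$.*

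(b) *If $\sum_{j\ge2}\|T^{N_j}u_j-u_{j+1}\|\le1/2$ for some positive integers $N_j$, then $\{T^nu_2\}$ does not converge strongly.*

*Proof.* Part (a) follows by induction and from $y_n=J_1^B(y_n+y_n^*)$. In (b), the point $T^{N_2+\dots+N_j}u_2$ is within $1/2$ of $u_{j+1}$. These points are at mutual distance at least $\sqrt2-1$. □

## 2. Main results

**Theorem 2.1.** *Let $C$ be as in* (1.1) *and let $F$ be a polynomial monotone bifunction. Let $A,M,P$ be monotone polynomials on $H$, with $A$ $\alpha$-inverse-strongly monotone on $C$ and $M$ $\kappa$-inverse-strongly monotone on $C$. Put $B=P+N_C$. Let $S$ be a polynomial that maps $C$ into itself and is nonexpansive on an open convex set containing $C$. Suppose that*
$$\Omega=Fix(S)\cap Sol(F,M)\cap(A+B)^{-1}(0)$$
*contains a point $p$ at which the normals $-(A+P)p$ and $-(M+A_F)p$ are strict. Fix $a\in(0,1)$, $t\in(0,2\kappa)$ and $r\in(0,2\alpha)$. Let $x_1\in C$, and let $z_n\in C$ and $x_{n+1}$ be given by*
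$$\begin{cases}tF(z_n,z)+t\langle Mx_n,z-z_n\rangle+\langle z-z_n,z_n-x_n\rangle\ge0,\quad\forall z\in C,\\x_{n+1}=aSx_n+(1-a)J_r^B(z_n-rAz_n+e_n),\end{cases}\tag{2.1}$$
*where $\sum\|e_n\|<\infty$. Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* On $C$ define
$$G=J_r^B(I-rA)T_t(I-tM),\qquad T=aS+(1-a)G.$$
Then $T$ maps $C$ into $C$, and $\|x_{n+1}-Tx_n\|\le\|e_n\|$. The four factors of $G$ carry $p$ successively to $p-tMp$, $p$, $p-rAp$ and $p$.

By Lemma 1.2 and Lemma 1.4(d), both forward steps are balanced at $p$. By Lemma 1.5 and Lemma 1.4(c), $T_t$ is balanced at $p-tMp$ and $J_r^B$ is balanced at $p-rAp$. Parts (a), (e) and (b) of Lemma 1.4 now show that $T$ is balanced at $p$.

The formulas in the proof of Lemma 1.4 show that each factor $E$ of $G$ satisfies
$$D_E(x,y)\ge c\|(x-Ex)-(y-Ey)\|^2\tag{2.2}$$
with some $c>0$. By (1.5) and the Cauchy–Schwarz inequality, $D_G(x,p)\ge(c/4)\|x-Gx\|^2$. By (1.6),
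$$D_T(x,p)\ge(1-a)D_G(x,p)+a(1-a)\|Sx-Gx\|^2.\tag{2.3}$$
Hence $D_T(x,p)$ dominates a positive multiple of $\|x-Tx\|^2$. Lemma 1.3 gives $x_n\to q$ with $Tq=q$.

Since $D_T(q,p)=0$, inequality (2.3) gives $Sq=Gq=q$ and $D_G(q,p)=0$. Applying (2.2) to the first two factors yields $T_t(q-tMq)=q$. Then $Gq=q$ reads $J_r^B(q-rAq)=q$. Thus $q\in\Omega$. □

The same argument covers the classical methods.

**Corollary 2.2.** *Let $C$ be as in* (1.1), *let $A$ and $P$ be monotone polynomials on $H$, and put $B=P+N_C$. Suppose that $A+B$ has a zero $p$ at which the normal $-(A+P)p$ is strict. Let $r>0$. Each of the following sequences $\{x_n\}$ converges strongly to a zero of $A+B$:*

(a) $x_{n+1}=J_r^{A+B}x_n$, *with $x_1\in H$;*

(b) $x_{n+1}=J_r^B(x_n-rAx_n)$, *with $x_1\in C$, provided $A$ is $\alpha$-inverse-strongly monotone on $C$ and $r<2\alpha$;*

(c) $x_n=J_r^Aw_n$, *where $w_1\in H$ and $w_{n+1}=\frac12(w_n+R_r^BR_r^Aw_n)$.*

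*Proof.* The iteration mappings fix $p$ in (a) and (b), and $p+rAp$ in (c). They are balanced at these points by Lemmas 1.2, 1.4 and 1.5. The remaining hypothesis of Lemma 1.3 follows from (2.2) and (1.5) in the first two cases, and from (1.6) in the third. In (c), $J_r^A$ is continuous and maps fixed points to zeros of $A+B$. □

We next show that strictness is needed, already for linear data and one constraint.

**Theorem 2.3.** *Let $C=\{x\in\ell^2:x(1)\ge0\}$. There is a compact skew-adjoint operator $L$ on $\ell^2$ such that $\{T^nu_2\}$ does not converge strongly for any of the mappings*
$$T=J_1^{L+N_C},\qquad T=\tfrac12\big(I+J_2^{L+N_C}\big),\qquad T=\tfrac12\big(I+R_1^{N_C}R_1^L\big),$$
*although all three fix $0$. The second is iteration* (2.1) *with $F(x,y)=\langle Lx,y\rangle$, $S=I$, $A=M=P=0$, $a=1/2$, $t=2$ and $e_n=0$. The third is the Douglas–Rachford mapping of a closed subspace and the set*
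$$W=\{x\in\ell^2:x(1)\ge0,\ x(2j)=0\ \ \forall j\}.$$

*Proof.* Let $\varepsilon_j=2^{-j}\varepsilon$ with $0<\varepsilon<1$. Choose positive integers $N_j$ such that $\omega_j=\pi/(2N_j)$ satisfies $\omega_1\le\varepsilon_1$ and $\omega_{j+1}\le\varepsilon_j\omega_j$. Then $\omega_j\le\varepsilon_j$. All constants in $O(\cdot)$ are absolute. Define
$$Lu_1=-\omega_1u_2,\qquad Lu_j=\omega_{j-1}u_{j-1}-\omega_ju_{j+1}\quad(j\ge2).\tag{2.4}$$
This operator is compact and skew-adjoint, and $\|L\|\le1$.

Put $v_1=u_1$, $v_2=u_2$ and $v_j=u_j+(\omega_{j-1}/\omega_{j-2})v_{j-2}$ for $j\ge3$. By induction,
$$v_j=u_j+O(\varepsilon_j),\qquad Lv_j=\lambda_ju_1-\omega_ju_{j+1},\qquad0\le\lambda_j=O(\varepsilon_j).$$
Moreover, $v_j$ has nonnegative coordinates, $\lambda_j=0$ for odd $j$, and $v_j(1)=0$ for even $j$.

Fix $j\ge2$. For $0\le n\le N_j$ write $c_n=\cos n\omega_j$ and $s_n=\sin n\omega_j$, and put $y_n=c_nv_j+s_nu_{j+1}$. Then $y_n\in C$ and $-\lambda_jc_nu_1\in N_C(y_n)$. Therefore
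$$y_n^*:=Ly_n-\lambda_jc_nu_1=\omega_js_nu_j-\omega_jc_nu_{j+1}-\omega_{j+1}s_nu_{j+2}$$
belongs to $(L+N_C)y_n$. Taylor's formula gives
$$y_{n+1}-y_n+y_n^*=O(\varepsilon_j\omega_j).\tag{2.5}$$

For the three mappings put, respectively,
$$w_n=y_n+y_n^*,\qquad w_n=y_n+2y_n^*,\qquad w_n=y_n+Ly_n .$$
In each case $Tw_n=w_n-y_n^*$. This is immediate in the first two. In the third, $Tw_n=w_n-y_n+P_C(y_n-Ly_n)$, where $P_C$ is the metric projection. Since $y_n^*\perp u_1$,
$$P_C(y_n-Ly_n)=P_C(y_n-\lambda_jc_nu_1-y_n^*)=y_n-y_n^* .$$

In each case we also have $w_n-y_n=c_n\xi+s_n\xi'$, where $\xi,\xi'=O(\varepsilon_j)$ do not depend on $n$. So (2.5) gives $w_{n+1}-Tw_n=O(\varepsilon_j\omega_j)$. Furthermore, $w_0=u_j+O(\varepsilon_j)$ and $w_{N_j}=u_{j+1}+O(\varepsilon_j)$. Lemma 1.6(a) yields $\|T^{N_j}u_j-u_{j+1}\|=O(\varepsilon_j)$. For small $\varepsilon$, Lemma 1.6(b) applies.

Finally, let $\Sigma$ change the sign of the even coordinates. The operator $R_1^L=(I-L)(I+L)^{-1}$ is orthogonal, and $\Sigma L\Sigma=-L$. Hence $\Sigma R_1^L$ is an orthogonal involution, that is, the reflection in a closed subspace. Also $R_1^{N_C}\Sigma=2P_W-I$. The product of these two reflections is $R_1^{N_C}R_1^L$. □

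A variant of this construction shows that doubling is the exact requirement on a nonlinearity. By a *section* of a continuous monotone mapping $A:H\to H$ we mean a function
$$\beta(s)=c\,\langle A(p+sv)-Ap,v\rangle\quad(s\in\mathbb R),\qquad p,v\in H,\ c>0 .$$
Given sections $\beta_j$, let $\bigoplus\beta_j$ be the operator $x\mapsto(\beta_j(x(j)))_j$ on its natural domain in $\ell^2$. It is maximal monotone and vanishes at $0$.

**Theorem 2.4.** *For a continuous monotone mapping $A:H\to H$, the following are equivalent.*

(i) *$A$ is doubling.*

(ii) *For all sections $\beta_1,\beta_2,\dots$ of $A$ and every bounded linear monotone operator $L$ on $\ell^2$, all orbits of $J_1^B$, where $B=L+\bigoplus\beta_j$, converge strongly.*

*Proof.* Assume (i). All sections are doubling with the constant $\gamma$ of $A$, and so is $L$. Summing the inequalities (1.4) shows that $B$ is balanced at $(0,0)$. Lemma 1.4(c) and Lemma 1.3 give (ii).

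Now suppose that $A$ is not doubling. We claim that for all $\delta,\eta>0$ some section satisfies $\beta(1)<-\eta\beta(-\delta)$. Suppose not. For a section $\beta$ and $s\ge0$, the function $\tau\mapsto\beta(-s+(1+s)\tau)-\beta(-s)$ is again a section. Hence
$$\beta(-s)-\beta(-s-\delta)\le\beta(-s)-\beta(-s-(1+s)\delta)\le\eta^{-1}\big(\beta(1)-\beta(-s)\big).$$
By induction, $\beta(1)-\beta(-k\delta)\le(1+\eta^{-1})^k\beta(1)$. Taking $k\ge1/\delta$ gives (1.2), a contradiction.

Take $L$, $\varepsilon_j$, $\omega_j$ and $N_j$ from the proof of Theorem 2.3. By the claim, after multiplication by positive constants, there are sections with
$$\beta_j(-\varepsilon_{j+1}\omega_{j+1})=-\omega_j,\qquad\beta_j(1)\le\varepsilon_j\omega_j .$$
Fix $j\ge2$, and let $c_n,s_n$ be as before. By continuity, choose $h_n\in[-\varepsilon_j\omega_j,0]$ with $\beta_{j-1}(h_n)=-\omega_{j-1}c_n$. Put
$$y_n=h_nu_{j-1}+c_nu_j+s_nu_{j+1}.$$
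In $By_n$, the term $\beta_{j-1}(h_n)u_{j-1}$ cancels the term $\omega_{j-1}c_nu_{j-1}$ coming from (2.4). Hence
$$By_n=\omega_js_nu_j-\omega_jc_nu_{j+1}+O(\varepsilon_j\omega_j),$$
and so $y_n-y_{n-1}+By_n=O(\varepsilon_j\omega_j)$. For small $\varepsilon$, Lemma 1.6 shows that (ii) fails. □

We turn to minimization. For $\theta>1$, let $\mathcal E_\theta$ be the class of functions $g=\sum_{k\ge0}g_k$ on $H$, where $g_k$ is a $k$-homogeneous polynomial and
$$\sup_{\|x\|\le1}|g_k(x)|\le K\exp(-ck^\theta)$$
for some $K,c>0$. Such functions are entire.

**Theorem 2.5.** *Let $g=f+h\in\mathcal E_{4/3}$ have a minimizer, where $f,h:H\to\mathbb R$ are convex and continuous. Suppose that $f$ is differentiable with a $(1/r)$-Lipschitz gradient; the case $f=0$ is allowed. If $\sum\|e_n\|<\infty$, then every sequence*
$$x_{n+1}=J_r^{\partial h}\big(x_n-r\nabla f(x_n)+e_n\big)$$
*converges strongly to a minimizer of $g$.*

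*Proof.* As in Lemma 1.3, it suffices to treat $e_n=0$. The sequence converges weakly to a minimizer $p$ [3]. Replace $x_n$ by $x_n-p$, and put $\Phi(x)=2r(g(p+x)-g(p))\ge0$. The basic inequality for the method [6, Lemma 2.3] is
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+\Phi(y)-\Phi(x_{n+1})\quad\forall y\in H.\tag{2.6}$$
Below, $K$ denotes constants independent of all indices.

Put $X_j=x_{2^j}$ and $\delta_j=\|X_{j-1}\|^2-\|X_j\|^2$. Taking $y=0$ and $y=x_n$ in (2.6), we see that $\|x_n\|$ and $\Phi(x_n)$ are nonincreasing, that $\sum\delta_j<\infty$, and that
$$\|X_{j+1}-X_j\|^2\le2^j\Phi(X_j)\le2\delta_j.\tag{2.7}$$

Fix a large index $J$. On a fixed ball containing all points $p\pm x_n$, the function $g$ is within $2^{-J}$ of a Taylor polynomial of degree at most $d=\lceil KJ^{3/4}\rceil$. By convexity and (2.7), $0\le\Phi(tX_J)\le K2^{-J}$ for $0\le t\le1$. Lemma 1.1(a) therefore gives
$$\Phi(-cX_J)\le K2^{-J}e^{2d\sqrt c}\qquad(0<c\le1).$$
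Sum (2.6) with $y=-cX_J$ over $2^{j-1}\le n<2^j$. This yields
$$2c\langle X_j-X_{j-1},X_J\rangle\le\delta_j+K2^{j-J}e^{2d\sqrt c}.$$
For $m=J-j\ge1$, choose $\sqrt c=\min\{1,m/(4d)\}$. Since $\sqrt e/2<0.9$,
$$\langle X_j-X_{j-1},X_J\rangle\le\Big(1+\frac{16d^2}{m^2}\Big)\big(\delta_j+K\,0.9^m\big).\tag{2.8}$$

Let $l=\lceil\sqrt J\rceil$ and
$$\sigma_J=\sum_{j=1}^J\frac{J^{3/2}}{J+(J-j)^2}\,\delta_j .$$
By (2.7),
$$\|X_J-X_{J-l}\|^2\le2l\sum_{j=J-l}^{J-1}\delta_j\le K\sigma_J .$$
For $m\ge l$ we have $d^2/m^2\le KJ^{3/2}/(J+m^2)$. Fix $i$ and sum (2.8) over $i<j\le J-l$. As $J\to\infty$, we obtain
$$\|X_J\|^2\le\langle X_i,X_J\rangle+\sum_{j>i}\delta_j+K\big(\sigma_J+\sqrt{\sigma_J}\big)+o(1).\tag{2.9}$$

For every $j\ge1$,
$$\sum_{J\ge j}\frac{\sqrt J}{J+(J-j)^2}\le\sum_{m\ge0}\frac{\sqrt j}{j+m^2}+\sum_{m\ge1}m^{-3/2}\le K .$$
Hence $\sum_J\sigma_J/J<\infty$, and so $\liminf\sigma_J=0$. Since $X_J\rightharpoonup0$, inequality (2.9) gives $\lim\|x_n\|^2\le\sum_{j>i}\delta_j$. Letting $i\to\infty$ completes the proof. □

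The exponent $4/3$ is optimal.

**Theorem 2.6.** *For each $\theta\in(1,4/3)$ there is a convex function $g\in\mathcal E_\theta$ on $\ell^2$, minimized at $0$, such that the proximal point sequence $\{(J_1^{\nabla g})^nu_2\}$ does not converge strongly.*

*Proof.* In Steps 1 and 2, $\nu$ is a sufficiently large even integer and implied constants are absolute.

*Step 1. A quarter turn in the plane.* We use a rational variant of the homogeneous building block of [1]. Put
$$\sigma=a+b+1/\nu,\qquad\zeta=a/\sigma,\qquad\psi(a,b)=\sigma\zeta^\nu .$$
On the half-plane $\sigma>0$, the function $\psi$ is convex, being the perspective of $a^\nu$. Its gradient is
$$\nabla\psi=\big(\zeta^{\nu-1}(\nu-(\nu-1)\zeta),\ -(\nu-1)\zeta^\nu\big).$$
This vanishes when $a=0$. On the closed positive quadrant, $\|\nabla\psi\|\le2\nu$ and $\|\nabla^2\psi\|\le\nu^3$.

Let $z=(a,b)$ solve $z'=-\nabla\psi(z)$ with $z(0)=(1,0)$. Then $a$ decreases and stays positive, and $b$ increases. Also $\|z\|\le1$, because $0$ minimizes $\psi$. In particular, $\sigma\le2$. While $a\ge1/\nu$ we have $a'\le-(2\nu)^{1-\nu}$. Hence $a\le1/\nu$ at time $\nu^{2\nu}$. Moreover,
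$$\frac d{dt}\big(a^2+(b+1/\nu)^2\big)=-2\sigma\zeta^\nu\ge-\frac{4b'}{\nu-1}.$$
Integrating and using $0\le b\le1$, we get
$$z(\nu^{2\nu})=(0,1)+O(1/\nu).\tag{2.10}$$

*Step 2. A convex polynomial substitute.* We construct a polynomial $\Psi$ of degree $O(\nu^{3/2}\log\nu)$, convex on all of $\mathbb R^2$, such that
$$\Psi(0)=0,\qquad\nabla\Psi(0)=0,\qquad\|\nabla\Psi-\nabla\psi\|\le\nu^{-10\nu}\ \text{ on }[0,1]^2.\tag{2.11}$$

Write $\psi=a^\nu\varphi(a+b)$ with $\varphi(s)=(s+1/\nu)^{1-\nu}$. Let $\Gamma=[-1/(2\nu),5]$. Consider the ellipse whose foci are the endpoints of $\Gamma$ and whose left vertex is $-3/(4\nu)$. Inside it, $|\varphi''|\le\nu^2(4\nu)^{\nu+1}$. After rescaling $\Gamma$ to $[-1,1]$, its parameter $\rho$ has $\log\rho$ of order $\nu^{-1/2}$. Apply Lemma 1.1(b) to $\varphi''$ and integrate twice. We obtain a polynomial $Q$ of degree at most $n=O(\nu^{3/2}\log\nu)$ with
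$$|Q^{(i)}-\varphi^{(i)}|\le\nu^{-12\nu},\qquad|Q^{(i)}|\le\nu^{2\nu}\qquad\text{on }\Gamma,\quad i=0,1,2 .$$

Set $\Psi_0=a^\nu Q(a+b)$, $q=a^2+b^2-2a-2b\ge-2$ and $\eta=\nu^{-11\nu}$. Where $q\le1/\nu$, we have $a+b\in\Gamma$ and $|a|\le3$. There,
$$\|\nabla\Psi_0-\nabla\psi\|\le\eta,\qquad\nabla^2\Psi_0\succeq-\eta I.\tag{2.12}$$
Where $q\ge1/\nu$, write $1+q=\cosh\tau$ with $\tau\ge\nu^{-1/2}$. Here $-q/2\le a+b\le4+q/2$ and $|a|\le3(1+q)$. Lemma 1.1(a), rescaled to $\Gamma$, gives $|Q^{(i)}(a+b)|\le\nu^{2\nu}\chi_n(1+q)$. Consequently,
$$\|\nabla^2\Psi_0\|\le\nu^{3\nu}e^{(n+\nu)\tau}.\tag{2.13}$$

Let $m=n+\nu+\lceil15\nu^{3/2}\log\nu\rceil$. Define a polynomial $Y$ by
$$Y(0)=0,\qquad Y'(s)=\eta\Big(1+\int_{-2}^s\chi_m(1+t)^2\,dt\Big).$$
Since $Y''\ge0$, we have $\nabla^2(Y\circ q)\succeq2Y'(q)I\succeq2\eta I$ everywhere. Where $q\ge1/\nu$, the inequality $1+q/2\ge\cosh(\tau/2)$ gives
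$$Y'(q)\ge\frac{\eta q}2\,\chi_m(1+q/2)^2\ge\frac{\eta\,e^{m\tau}}{8\nu}\ge\nu^{3\nu}e^{(n+\nu)\tau}.$$
By (2.12) and (2.13), the polynomial
$$\Psi=\Psi_0+Y\circ q+2Y'(0)(a+b)$$
is convex on $\mathbb R^2$. It has the required degree, and it vanishes at $0$ together with its gradient. On $[0,1]^2$ we have $q\le0$, so $Y'(q)\le3\eta$ and $\|\nabla q\|\le2\sqrt2$. Thus $\|\nabla\Psi-\nabla\psi\|\le20\eta$ there, which proves (2.11).

Note also that $|\Psi|\le2$ on $[0,1]^2$. Apply the last assertion of Lemma 1.1(a), which holds equally for complex coefficients, in each variable. Cauchy's estimate then shows that every homogeneous part of $\Psi$ is bounded on the unit disc by
$$2\cdot36^{\deg\Psi}.\tag{2.14}$$

*Step 3. The function $g$.* Choose $\varepsilon>0$ with $\frac32\theta(1+\varepsilon)<2+\varepsilon$. Put $\nu_j=2\lceil(j+j_0)^{1+\varepsilon}\rceil$ with $j_0$ large, so that $\nu_j\le\nu_{j+1}\le\frac32\nu_j$. Let $\Psi_j$ be the polynomial of Step 2 for $\nu=\nu_j$, and let $d_j$ be its degree. Define
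$$w_j=\prod_{i=1}^j\nu_i^{-3\nu_i},\qquad g(x)=\sum_{j\ge1}w_j\Psi_j\big(x(j),x(j+1)\big).$$
As $j\to\infty$, we have $d_j=O(j^{3(1+\varepsilon)/2}\log j)$, while $\log(1/w_j)\ge cj^{2+\varepsilon}$. Hence $d_j^\theta=o(\log(1/w_j))$, and
$$2w_j36^{d_j}\le K2^{-j}\exp(-d_j^\theta)$$
for some $K$. By (2.14), the sum of all terms of degree $k$ is bounded on the unit ball by
$$\sum_{j:\,d_j\ge k}2w_j36^{d_j}\le K\exp(-k^\theta).$$
The same bounds give absolute and uniform convergence of the double series, and of its gradient, on bounded sets. Thus $g\in\mathcal E_\theta$. It is convex and is minimized at $0$.

*Step 4. The orbit.* Fix $j\ge2$ and put $N_j=\nu_j^{2\nu_j}/w_j$, an integer. For $0\le n\le N_j$, let $y_n$ be the point $z(nw_j)$ of Step 1, with $\nu=\nu_j$, placed in coordinates $j$ and $j+1$. By (2.11), only the summands with indices $j-1$, $j$ and $j+1$ contribute to $\nabla g(y_n)$. The first of these is evaluated on the line $a=0$, where $\nabla\psi=0$. Therefore
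$$\|y_n-y_{n-1}+\nabla g(y_n)\|\le2\nu_j^4w_j^2+w_j\nu_j^{-10\nu_j}+w_{j-1}\nu_{j-1}^{-10\nu_{j-1}}+3\nu_{j+1}w_{j+1}.$$
The first term bounds the error of discretizing the differential equation. Multiplied by $N_j$, the four terms become
$$2w_j\nu_j^{2\nu_j+4},\qquad\nu_j^{-8\nu_j},\qquad\nu_j^{5\nu_j}\nu_{j-1}^{-10\nu_{j-1}},\qquad3\nu_j^{2\nu_j}\nu_{j+1}^{1-3\nu_{j+1}}.$$
Each is at most $1/\nu_j$ when $j_0$ is large. By (2.10) and Lemma 1.6(a),
$$\|(J_1^{\nabla g})^{N_j}u_j-u_{j+1}\|=O(1/\nu_j)$$
with an absolute constant. Since $\sum_j1/\nu_j\to0$ as $j_0\to\infty$, Lemma 1.6(b) completes the proof. □

**Remark 2.7.** Theorem 2.1 concerns constant parameters, whereas the weak convergence theorem of [14] allows them to vary. The threshold $4/3$ is proved for convex minimization only. We do not claim that it is sufficient for entire monotone operators that are not gradients.
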